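\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Burn-in of Frank--Wolfe Algorithms for $(L_0,L_1)$-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For $L$-smooth convex objectives, the standard step-size rules of the Frank--Wolfe method have the same worst-case complexity. We show that for $(L_0,L_1)$-smooth objectives they differ exponentially, and we identify an optimal one. Let $D$ be the diameter of the feasible set, $q=L_1D$, and $L_*=L_0+L_1\|\nabla f(x^*)\|$. The step size $2/(k+2)$ can need $e^{\Omega(q)}$ iterations to reach even the accuracy $L_*D^2$, and so can every predetermined schedule with the classical $O(1/k)$ guarantee. In contrast, the $(L_0,L_1)$-Frank--Wolfe algorithm of Vyguzov and Stonyakin reaches accuracy $\eps$ in $O(q^2\ln q+L_*D^2/\eps)$ iterations. This estimate, including the logarithm, is optimal among deterministic projection-free methods that evaluate the objective only in the convex hull of the feasible points they have found. A starting procedure that evaluates it outside the feasible set removes the logarithm.
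\end{abstract}

\section{Introduction}

The Frank--Wolfe (FW) method~\cite{fw,lp} accesses the feasible set only through a linear minimization oracle (LMO), which is often much cheaper than a projection. For a convex $L$-smooth objective on a set of diameter $D$, the decreasing step size $2/(k+2)$, the short step and exact line search all need $O(LD^2/\eps)$ iterations, and this number of LMO calls is optimal in high dimension~\cite{jaggi,lan}. Under additional assumptions, decreasing steps can even outperform line search~\cite{wkp,wpp}. A monotone version of the decreasing rule also keeps the $O(1/k)$ rate for generalized self-concordant functions~\cite{cbp}.

The $(L_0,L_1)$-smoothness condition~\cite{zhang} lets the curvature grow with the gradient norm. Its effect on unconstrained convex problems is well understood. If $R$ is the initial distance to a solution, gradient methods need $O(L_0R^2/\eps+(L_1R)^2)$ iterations~\cite{gorbunov,vankov}, and the optimal complexity is $\sqrt{L_0R^2/\eps}+L_1R$ up to a logarithmic factor~\cite{everest}. Thus $L_1$ contributes only a polynomial \emph{burn-in}, after which the rate is governed by the curvature at the solution.

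Vyguzov and Stonyakin~\cite{vs} adapted the short step of the FW method to this class. For general convex objectives their estimate is the classical one, with $L$ replaced by a multiple of $L_0+L_1\max_k\|\nabla f(x_k)\|$. This constant can exceed its value at the solution by a factor exponential in $L_1D$. They leave the decreasing step size aside, since it has the rate $O(1/k)$ without using any parameters, and their estimate for the general convex case shows no advantage over it. This raises the question studied here: \emph{in the general convex case, does the FW method gain anything from an $(L_0,L_1)$ step size, and could another rule gain more?}

We answer both parts. Write $q=L_1D$. First, the algorithm of~\cite{vs}, without any modification, has a burn-in of $O(q^2\ln q)$ iterations. Second, the decreasing step size has a burn-in of $e^{\Theta(q)}$ iterations, already for weighted logistic regression on the simplex. Third, no step-size rule improves on $q^2\ln q$, and neither do away steps, full correction, gradient averaging or sliding. Finally, a burn-in of $O(q^2)$ is possible if the objective may be evaluated at infeasible points. Such evaluations were used earlier to obtain optimal projection-free methods for Lipschitz~\cite{moles,an} and H\"older-smooth~\cite{zhao} objectives. To our knowledge, these are the first LMO complexity bounds for this class that are polynomial in $L_1D$ and involve the gradient only at the solution, and the first LMO lower bounds that involve $L_1$.

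\section{Preliminaries}

We study the problem
\begin{equation}
f^*=f(x^*)=\min_{x\in Q}f(x),
\end{equation}
where $Q\subset\R^d$ is convex and compact, and $f:\R^d\to\R$ is convex and twice continuously differentiable. Norms are Euclidean for vectors and spectral for matrices. The vectors $\eb_i$ form the standard basis, and $\one$ is the vector of ones.

\begin{definition}[\cite{zhang}]
Let $L_0\ge0$ and $L_1>0$. The function $f$ is \emph{$(L_0,L_1)$-smooth} if
\[
\|\nabla^2f(x)\|\le a(x):=L_0+L_1\|\nabla f(x)\|\qquad\text{for all }x\in\R^d.
\]
\end{definition}

For $L_*>0$, the class $\mathcal P(L_*,L_1,D)$ consists of all such problems, in any dimension and with any $L_0\ge0$, for which $\operatorname{diam}Q\le D$ and $a(x^*)\le L_*$. Each problem comes with a starting point $x_0\in Q$. If $\nabla f(x^*)=0$, any $L_*\ge L_0$ is admissible. We put
\[
q=L_1D,\qquad \Delta=L_*/L_1^2,\qquad\text{so that}\qquad L_*D^2=q^2\Delta .
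\]
By the burn-in of a method we mean the worst-case number of LMO calls it needs to reach the accuracy $L_*D^2/16$. For an $L_*$-smooth objective, a constant number of FW iterations would suffice.

The oracle returns a point $\mathrm{LMO}(g)\in\arg\min_{s\in Q}g^\top s$, which is a vertex if $Q$ is a polytope. The FW method with step sizes $\alpha_k\in[0,1]$ is
\begin{equation}\label{eq:fw}
s_k=\mathrm{LMO}(\nabla f(x_k)),\qquad d_k=s_k-x_k,\qquad x_{k+1}=x_k+\alpha_kd_k .
\end{equation}
Our lower bound concerns a much wider family of methods.

\begin{definition}\label{def:feasible}
A \emph{feasible method} receives $d$, $x_0$ and the constants $L_0,L_1,L_*,D$, and calls the LMO at arbitrary, adaptively chosen vectors. At every moment it has free access to $f$ and $\nabla f$ on the convex hull of $x_0$ and the LMO answers received so far, and no other information on the problem. Its output belongs to this hull.
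\end{definition}

Examples are the FW method with line search or backtracking, its away-step, pairwise, fully corrective and gradient-averaging variants, and conditional gradient sliding (see~\cite{braun}). Table~\ref{tab:summary} collects the estimates.

\begin{table}[ht]
\centering
\caption{Worst-case number of LMO calls needed for accuracy $\eps\le L_*D^2/16$ on $\mathcal P(L_*,L_1,D)$, where $q=L_1D\ge2$. The ratio $\max_ka(x_k)/L_*$ can be $e^{\Omega(q)}$.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Algorithm} & \textbf{LMO calls} & \textbf{Reference}\\ \hline
$(L_0,L_1)$-FW & $O(\max_k a(x_k)\,D^2/\eps)$ & \cite[Th.~3]{vs}\\ \hline
$(L_0,L_1)$-FW, exact line search & $O(q^2\ln q+L_*D^2/\eps)$ & Th.~\ref{th:upper}\\ \hline
FW with $\alpha_k=2/(k+2)$ & at least $e^{\Omega(q)}$ & Cor.~\ref{cor:open}\\ \hline
Any deterministic feasible method & $\Omega(q^2\ln q+L_*D^2/\eps)$ & Th.~\ref{th:lower}\\ \hline
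Algorithm~\ref{alg:start} (infeasible evaluations) & $O(q^2+L_*D^2/\eps)$ & Th.~\ref{th:start}\\ \hline
\end{tabular}
\end{table}

Our upper bounds rest on the following known inequalities.

\begin{lemma}[{\cite[Lemma~2.5]{vankov}}]\label{lem:vankov}
Let $f$ be $(L_0,L_1)$-smooth, $x,y\in\R^d$ and $t=L_1\|y-x\|$. Then $\|\nabla f(y)-\nabla f(x)\|\le a(x)(e^t-1)/L_1$ and
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac{a(x)}{L_1^2}\,(e^t-t-1).
\end{equation}
\end{lemma}

The first inequality gives $a(y)\le e^ta(x)$. Since $\|\nabla f(x)\|\le a(x)/L_1$, the second gives
\begin{equation}\label{eq:growth}
f(y)\le f(x)+\frac{a(x)}{L_1^2}\,(e^t-1).
\end{equation}
In particular, $a\le e^qL_*$ and $f-f^*\le(e^q-1)\Delta$ on $Q$. Finally, the Frank--Wolfe gap $G(x)=\max_{s\in Q}\nabla f(x)^\top(x-s)$ satisfies
\begin{equation}\label{eq:gap}
G(x)\ge\nabla f(x)^\top(x-x^*)\ge f(x)-f^* .
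\end{equation}

\section{$(L_0,L_1)$-FW Algorithm in the General Convex Case}

Algorithm~\ref{alg:fw} is the method of~\cite{vs}. It uses neither $L_*$ nor $D$. If $G(x_k)=0$, then $x_k$ is optimal and we set $\alpha_k=0$.

\begin{algorithm}
\caption{$(L_0,L_1)$-FW~\cite{vs}}\label{alg:fw}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in Q$, $L_0$, $L_1$
\For{$k=0,1,\dots$}
\State $d_k\gets\mathrm{LMO}(\nabla f(x_k))-x_k$
\State $\displaystyle\alpha_k\gets\min\left\{1,\ \frac{G(x_k)}{e\,a(x_k)\|d_k\|^2}\right\}$
\State $x_{k+1}\gets x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We begin with its descent property and include the short proof.

\begin{lemma}[{Descent lemma~\cite[Lemma~2]{vs}}]\label{lem:descent}
The iterates of Algorithm~\ref{alg:fw} satisfy $f(x_{k+1})\le f(x_k)-\alpha_kG(x_k)/2$.
\end{lemma}

\begin{proof}
Since $L_1G(x_k)\le a(x_k)\|d_k\|$, we have $t=L_1\alpha_k\|d_k\|\le1$, and so $e^t-t-1\le et^2/2$. The last term of~\eqref{eq:upper} is therefore at most $\frac e2a(x_k)\alpha_k^2\|d_k\|^2\le\alpha_kG(x_k)/2$, while the linear term equals $-\alpha_kG(x_k)$. \qed
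\end{proof}

The next lemma shows that a large gradient cannot make the step small, because it forces a large gap. It is a constrained counterpart of~\cite[Lemma~2.7]{vankov}, which plays a similar role in~\cite{everest}.

\begin{lemma}\label{lem:scaling}
For a problem in $\mathcal P(L_*,L_1,D)$ and every $x\in Q$ with $G(x)>0$,
\[
\frac{G(x)}{a(x)}\ge\frac1{2L_1^2}\ln\left(1+\frac{G(x)}\Delta\right).
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)\ne0$, $t=\ln(1+G(x)/\Delta)$ and $z=x^*+tg/(L_1\|g\|)$. We bound $f(z)$ from below by convexity at $x$, and from above by~\eqref{eq:upper} at $x^*$:
\[
f^*-G(x)+\frac{t\|g\|}{L_1}\le f(z)\le f^*+\frac{t\|\nabla f(x^*)\|}{L_1}+\Delta(e^t-t-1).
\]
Adding $tL_0/L_1^2$ to both ends and using $a(x^*)/L_1^2\le\Delta$, we obtain
\[
\frac{t\,a(x)}{L_1^2}\le G(x)+\Delta(e^t-1)=2G(x),
\]
which is the claim. \qed
\end{proof}

\begin{theorem}\label{th:upper}
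Consider a problem in $\mathcal P(L_*,L_1,D)$ with $q\ge1$, and let
\[
k_0=\left\lceil11q^2\ln\ln\max\left\{e,\frac{f(x_0)-f^*}\Delta\right\}\right\rceil\le\lceil11q^2\ln q\rceil .
\]
Then Algorithm~\ref{alg:fw}, as well as the FW method with exact line search, satisfies
\[
f(x_k)-f^*\le\frac{30L_*D^2}{k-k_0}\qquad\text{for all }k>k_0 .
\]
\end{theorem}

\begin{proof}
Put $h_k=(f(x_k)-f^*)/\Delta\le e^q-1$ and $K=4eq^2\le11q^2$. The sequence $h_k$ is nonincreasing, so we only need to consider indices with $h_k>0$. By Lemma~\ref{lem:scaling} and~\eqref{eq:gap},
\[
\alpha_k\ge\min\left\{1,\frac{\ln(1+h_k)}{2eq^2}\right\}=\frac{\ln(1+h_k)}{2eq^2}.
\]
Lemma~\ref{lem:descent} now yields
\begin{equation}\label{eq:rec}
h_{k+1}\le h_k\left(1-\frac{\ln(1+h_k)}K\right).
\end{equation}
From any given point, exact line search decreases $f$ at least as much, so it also satisfies~\eqref{eq:rec}.

\textit{Case 1:} $h_k>e$. Taking logarithms in~\eqref{eq:rec} gives $\ln h_{k+1}\le(1-1/K)\ln h_k$. By the choice of $k_0$, it follows that $h_{k_0}\le e$.

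\textit{Case 2:} $h_k\le e$. By concavity, $\ln(1+h_k)\ge h_k/e$, so~\eqref{eq:rec} gives $1/h_{k+1}\ge1/h_k+1/(eK)$.

Hence $h_k\le eK/(k-k_0)$ for $k>k_0$, and $eK\Delta=4e^2L_*D^2\le30L_*D^2$. \qed
\end{proof}

Compared with~\cite[Theorem~3]{vs}, the largest gradient norm along the trajectory has been replaced by the gradient norm at the solution. On the problem of the next section, these two quantities differ by a factor $e^{\Omega(q)}$.

\section{Exponential Burn-in for the Decreasing Step Size}

Let $n\ge2$, let $Q=\conv\{\eb_0,\dots,\eb_n\}\subset\R^{n+1}$ be the unit simplex, and let $x_0=\eb_0$. In this section superscripts denote coordinates. With $\sigma(t)=\ln(1+e^t)$, consider the weighted logistic loss
\begin{equation}\label{eq:logistic}
f(x)=\sum_{j=0}^{n-1}e^{-4j}\,\sigma\bigl(8n(12x^j-x^{j+1}-2)\bigr).
\end{equation}
The vertex $\eb_n$ makes all terms small. We show that the oracle does not return it until most of the mass has passed through each of $\eb_1,\dots,\eb_{n-1}$.

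\begin{theorem}\label{th:open}
Problem~\eqref{eq:logistic} belongs to $\mathcal P(L_*,L_1,D)$ with $L_0=0$, $L_1=128n$, $D=\sqrt2$ and $L_*=L_1^2f^*$. For arbitrary step sizes in $[0,1]$, the method~\eqref{eq:fw} satisfies
\begin{equation}\label{eq:bad}
f(x_k)-f^*\ge e^{6n}L_*D^2
\end{equation}
whenever $\alpha_0+\dots+\alpha_{k-1}\le(n-1)/2$.
\end{theorem}

\begin{proof}
\textit{Step 1: the constants.} Let $A$ be the matrix with rows $(12\eb_j-\eb_{j+1})^\top$, $0\le j<n$. Then $11\|v\|\le\|A^\top v\|\le13\|v\|$ for all $v\in\R^n$. Define $u\in\R^n$ by
\[
u_j=e^{-4j}\sigma'\bigl(8n(12x^j-x^{j+1}-2)\bigr)\in(0,e^{-4j}),
\]
so that $\nabla f(x)=8nA^\top u$. Since $0\le\sigma''\le\sigma'\le\sigma$, we have
\[
\|\nabla^2f(x)\|\le169(8n)^2\|u\|\le L_1\|\nabla f(x)\|,\qquad
\|\nabla f(x)\|\le104n\|u\|\le L_1f(x).
\]
Thus $f$ is $(0,L_1)$-smooth and $a(x^*)\le L_1^2f^*$. Since $\sigma(t)\le e^t$, we also have $0<f^*\le f(\eb_n)\le2e^{-16n}$.

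\textit{Step 2: the oracle.} Call an index $j\le n-1$ \emph{heavy} at $x\in Q$ if $x^j\ge1/4$. The argument of $\sigma$ in the $j$-th term is then nonnegative. We claim that if $j$ is heavy and $\mathrm{LMO}(\nabla f(x))=\eb_i$, then
\begin{equation}\label{eq:oracle}
1\le i\le j+1\qquad\text{and}\qquad x^{i-1}>1/8 .
\end{equation}
With $u_{-1}=u_n=0$, the $i$-th partial derivative of $f$ is $8n(12u_i-u_{i-1})$. Therefore
\[
12u_i-u_{i-1}\le12u_{j+1}-u_j\le e^{-4j}\left(12e^{-4}-\tfrac12\right)<-\tfrac14e^{-4j}.
\]
Hence $u_{i-1}>e^{-4(j+1)}\ge e^{-4n}$. This excludes $i=0$ and $i\ge j+2$. It also excludes $x^{i-1}\le1/8$, which would give $u_{i-1}\le\sigma'(-4n)\le e^{-4n}$.

\textit{Step 3: an invariant.} Let $r=r(x)$ be the largest index with $x^r>0$, and set $x^j=0$ for $j<0$. We show that, until $r$ first equals $n$, every iterate satisfies
\begin{equation}\label{eq:inv}
2x^j\le x^{j+1}\quad\text{for all }j\le r-2,\qquad x^{r-2}\le1/4 .
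\end{equation}
Every vertex satisfies~\eqref{eq:inv}. Suppose that $x$ satisfies it and $r\le n-1$, and let $\eb_i$ be the LMO answer at $x$. The coordinates below $r$ sum to at most $2x^{r-1}$, so there are two possibilities.
\begin{itemize}
\item[(a)] $x^{r-1}\ge1/4$. Then $r-1$ is heavy, and $i\le r$ by~\eqref{eq:oracle}.
\item[(b)] $x^{r-1}<1/4$ and $x^r>1/2$. Then $r$ is heavy, and $i\le r+1$.
\end{itemize}
Moreover, $x^j\le1/8$ for $j\le r-3$, so~\eqref{eq:oracle} gives $i\ge r-1$ in both cases.

A step of size $0$ or $1$ clearly preserves~\eqref{eq:inv}, so let the step size lie in $(0,1)$. If $i\in\{r-1,r\}$, the step multiplies all coordinates by the same factor and then increases the $i$-th one. This preserves both $r$ and~\eqref{eq:inv}. If $i=r+1$, we are in case (b). Then $2x^{r-1}\le x^r$ and $x^{r-1}\le1/4$, so the new iterate satisfies~\eqref{eq:inv} with $r+1$ in place of $r$.

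\textit{Step 4: the sum of the step sizes.} By Step 3, $r(x_k)$ grows by at most one per iteration, and it grows only when $x^r>1/2$. Before it reaches $n$, each of the coordinates $1,\dots,n-1$ must therefore exceed $1/2$ at some iteration. A coordinate $j\ge1$ never exceeds the sum of the step sizes taken towards $\eb_j$. Hence, if $\alpha_0+\dots+\alpha_{k-1}\le(n-1)/2$, then $r\le n-1$ at $x_0,\dots,x_k$, and $x_k$ has a heavy index. It follows that
\[
f(x_k)\ge e^{-4(n-1)}\ln2\ge4e^{-4n}\ge2e^{12n}f^* .
\]
Since $L_*D^2=2^{15}n^2f^*\le e^{6n}f^*$ for $n\ge2$, this proves~\eqref{eq:bad}. \qed
\end{proof}

The decreasing rule fails because its steps are too short. The second part of the next statement shows that a different schedule cannot repair this without losing the classical guarantee.

\begin{corollary}\label{cor:open}
Consider problem~\eqref{eq:logistic}, for which $q=128\sqrt2\,n$.
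\begin{itemize}
\item[(i)] If $\alpha_k\le2/(k+2)$ for all $k$, then~\eqref{eq:bad} holds for all $k\le e^{(n-1)/4}-1$.
\item[(ii)] Let $(\alpha_k)$ be a fixed sequence in $[0,1]$ for which~\eqref{eq:fw} guarantees an error of at most $CLD^2/k$, for all $k\ge1$, on every convex $L$-smooth problem of diameter $D$. Then~\eqref{eq:bad} holds for all $k\ge1$ with $\log_2(2k)\le(n-3)/(16C+2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from $\sum_{i<k}2/(i+2)\le2\ln(k+1)$.

For (ii), apply the schedule to $\|x\|^2/2$ on the unit simplex in $\R^d$, starting at a vertex. While the iterate has a zero coordinate, the LMO answer is orthogonal to it. Hence, for all large $d$, the number $b_k=\|x_k\|^2$ does not depend on $d$ and satisfies $b_{k+1}=(1-\alpha_k)^2b_k+\alpha_k^2$. The guarantee reads $b_k-1/d\le4C/k$, and letting $d\to\infty$ gives $b_k\le4C/k$.

Let $B=\alpha_m+\dots+\alpha_{2m-1}$ with $m\ge1$. Summing $\alpha_k^2\le b_{k+1}-b_k+2\alpha_kb_k$ and using the Cauchy--Schwarz inequality, we get
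\[
\frac{B^2}m\le\sum_{k=m}^{2m-1}\alpha_k^2\le\frac{2C+8CB}m .
\]
Thus $B\le8C+1$. Summing over dyadic blocks gives $\sum_{i<k}\alpha_i\le1+(8C+1)\log_2(2k)$, and Theorem~\ref{th:open} applies. \qed
\end{proof}

Every objective of the class is $e^qL_*$-smooth on $Q$, so the classical estimate~\cite{jaggi} bounds the error of the rule $2/(k+2)$ by $2e^qL_*D^2/(k+2)$. Its burn-in is therefore $e^{\Theta(q)}$. Part (i) also covers the monotone rule of~\cite{cbp}, which either takes the step $2/(k+2)$ or stays in place. The log-adaptive steps of~\cite{wpp} sum to $O(\ln^2k)$, so their burn-in is $e^{\Omega(\sqrt q)}$.

\section{Lower Bound for Feasible Methods}

We now show that the logarithm in Theorem~\ref{th:upper} is necessary. The hard objective is a smoothed maximum of $J$ pieces, with $J$ of order $q$. Piece $j$ hides pieces $1,\dots,j-1$ until about $q^2/j$ further vertices have been found, and the logarithm arises as a harmonic sum. Throughout this section,
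\[
c_j=2\sqrt j,\qquad \lambda_j=e^{c_j},\qquad m_j=\lfloor J^2/j\rfloor,\qquad j=1,\dots,J .
\]
For $j\ge2$ we have $\lambda_j/\lambda_{j-1}\ge1+c_j-c_{j-1}\ge1+2/c_j$, and hence
\begin{equation}\label{eq:order}
\lambda_jc_j>\lambda_{j-1}(c_{j-1}+2).
\end{equation}

\subsection{Objective function}

Fix a $C^\infty$ probability density $\rho\le2$ supported in $[0,1]$. Let $\xi_1,\dots,\xi_J$ have density $\rho$, let $\eta$ have density $e^{-s}$ on $[0,\infty)$, and let all these variables be independent. For $z\in\R^J$ define
\[
M(z)=\max\{0,\lambda_1z_1,\dots,\lambda_Jz_J\},\qquad Z=z+\xi+\eta\one,\qquad \Psi(z)=\E M(Z).
\]
Smoothing a maximum by random perturbations, and the sign pattern of the resulting Hessian, are standard (see, e.g.,~\cite{abernethy}). Here the common shift $\eta$ makes the curvature proportional to the gradient. Because it is nonnegative, it will not expose the pieces with smaller slopes.

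\begin{lemma}\label{lem:psi}
The function $\Psi$ is convex, of class $C^\infty$, and nondecreasing in each coordinate. With $S=\one^\top\nabla\Psi$ and $H=\nabla^2\Psi$, it satisfies
\[
0<S\le\Psi,\qquad \one^\top H\one\le S,\qquad \|H\|\le26S .
\]
\end{lemma}

\begin{proof}
The function $\Psi_0(z)=\E M(z+\xi)$ is a mollification of a Lipschitz function, so it is $C^\infty$ and its derivatives of every positive order are bounded. It is also nonnegative, convex and nondecreasing. These properties pass to $\Psi(z)=\int_0^\infty\Psi_0(z+s\one)e^{-s}ds$. Integration by parts gives $S=\Psi-\Psi_0\le\Psi$. Differentiating this identity along $\one$ gives $\one^\top H\one=S-\one^\top\nabla\Psi_0\le S$. Consequently $S(z+s\one)\le e^sS(z)$ for $s\ge0$, and
\begin{equation}\label{eq:shift}
\Psi(z+2\cdot\one)-\Psi(z)\le(e^2-1)S(z).
\end{equation}

Piece $j$ is the unique maximizer in $M(Z)$ exactly when $\xi_j>\tau_j$, where
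\[
\tau_j=\lambda_j^{-1}\max\Bigl\{0,\max_{i\ne j}\lambda_iZ_i\Bigr\}-z_j-\eta
\]
is independent of $\xi_j$. Therefore
\begin{equation}\label{eq:partial}
\partial_j\Psi(z)=\lambda_j\Pr(\xi_j>\tau_j).
\end{equation}
Since $\eta$ is unbounded, $M(Z)>0$ with positive probability, and so $S>0$. The right-hand side of~\eqref{eq:partial} is nonincreasing in $z_i$ for $i\ne j$, so $H_{ij}\le0$. Furthermore, $H_{jj}=\lambda_j\E\rho(\tau_j)\le2\lambda_j\Pr(\tau_j\le1)$.

On the event $\tau_j\le1$ we have $M(Z)\le\lambda_j(z_j+\eta+1)$, whereas $M(Z+2\cdot\one)\ge\lambda_j(z_j+\eta+2)$. The difference $M(Z+2\cdot\one)-M(Z)$ is thus at least $\lambda_j$ on this event, and it is always nonnegative. By~\eqref{eq:shift}, $H_{jj}\le2(e^2-1)S\le13S$.

Finally, let $|v|$ be the vector of absolute values of the entries of $v$. As $H$ is positive semidefinite with nonpositive off-diagonal entries,
\[
v^\top Hv\le2\sum_jH_{jj}v_j^2-|v|^\top H|v|\le26S\|v\|^2 ,
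\]
which proves the last estimate. \qed
\end{proof}

Let $E$ be the Euclidean space of points $x=(y,p,w)$ with $y\in\R$, $p\in\R^J$ and $w=(w_1,\dots,w_J)$, $w_j\in\R^{m_j}$. Define
\begin{equation}\label{eq:hard}
f(x)=\Psi(z(x)),\qquad z_j(x)=c_j+y+p_j+\sqrt{1+\|w_j\|^2}.
\end{equation}

\begin{lemma}\label{lem:hard}
The function~\eqref{eq:hard} is convex, $C^\infty$ and $(0,54)$-smooth, and it satisfies $\|\nabla f\|\le\sqrt3f$.
\end{lemma}

\begin{proof}
Each $z_j$ is convex and $C^\infty$, and $\Psi$ is convex, $C^\infty$ and nondecreasing, which gives the first two claims. We have $\partial f/\partial y=S$, $\partial f/\partial p_j=\partial_j\Psi$ and $\|\nabla_{w_j}f\|\le\partial_j\Psi$. Hence $S\le\|\nabla f\|\le\sqrt3S\le\sqrt3f$.

The derivative of $z$ along a unit vector $\dot x=(\dot y,\dot p,\dot w)$ is $\dot y\one+b$, where $|b_j|\le|\dot p_j|+\|\dot w_j\|$ and so $\|b\|\le\sqrt2\,\|(\dot p,\dot w)\|$. Also $\|\nabla^2z_j\|\le1$. By the chain rule and Lemma~\ref{lem:psi},
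\begin{align*}
\dot x^\top\nabla^2f\,\dot x&\le(\dot y\one+b)^\top H(\dot y\one+b)+S\\
&\le S\bigl(|\dot y|+\sqrt{52}\,\|(\dot p,\dot w)\|\bigr)^2+S\le54S .
\end{align*}
Since $S\le\|\nabla f\|$, the proof is complete. \qed
\end{proof}

\subsection{Feasible set}

\emph{Group} $j$ consists of the $m_j$ points with $y=0$,
\[
p_l=\begin{cases}-4c_l,&l\ge j,\\0,&l<j,\end{cases}\qquad
w_l=\begin{cases}8J\eb_i,&l=j,\\0,&l\ne j,\end{cases}\qquad i=1,\dots,m_j .
\]
List the points of groups $J,J-1,\dots,1$, in this order, as $v_1,\dots,v_T$. Let $v_0=0$, and let $v_{T+1}$ have $y=0$, $w=0$ and $p_l=-4c_l$ for all $l$. We take
\[
Q=\conv\{v_0,\dots,v_{T+1}\},\qquad x_0=v_0 .
\]
For $0\le k\le T$, let $E_k$ be the coordinate subspace of $E$ spanned by the $y$-axis, the $p_J$-axis, and all coordinates in which one of $v_1,\dots,v_k$ is nonzero. Let $j(k)$ be the group of $v_k$, with $j(0)=J$.

\begin{lemma}\label{lem:chain}
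The following statements hold for $0\le k\le T$.
\begin{itemize}
\item[(i)] $\operatorname{diam}Q<14J$ and $f^*<1$.
\item[(ii)] If $x\in\conv\{v_0,\dots,v_k\}$, then $f(x)-f^*\ge e^{2\sqrt{j(k)}}$ and $\nabla f(x)\in E_k$.
\item[(iii)] The points $v_{k+1},\dots,v_{T+1}$ have the same orthogonal projection onto $E_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The squared distance between two of the points $v_l$ is at most $\sum_j16c_j^2+2(8J)^2\le192J^2$. At $v_{T+1}$ we have $Z_j\le\eta+2-3c_j$. Since $\E\max\{0,\eta-s\}=e^{-s}$ for $s\ge0$,
\[
f(v_{T+1})\le\sum_j\lambda_je^{2-3c_j}=e^2\sum_je^{-4\sqrt j}\le e^2\int_0^\infty e^{-4\sqrt s}\,ds=\frac{e^2}8<1 .
\]

(ii) Let $j=j(k)$, and let $\mu$ be the total weight of group $j$ in a convex combination representing $x$. Then $p_j=-4c_j\mu$. The entries of $w_j$ sum to $8J\mu$, so $\|w_j\|\ge8J\mu/\sqrt{m_j}\ge4c_j\mu$. Hence $z_j\ge c_j$ and $f(x)\ge\lambda_jc_j\ge2e^{2\sqrt j}$. Together with $f^*<1$, this gives the first claim.

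For $l<j$ we have $z_l=c_l+1$, and~\eqref{eq:order} shows that, almost surely,
\[
\lambda_lZ_l\le\lambda_{j-1}(c_{j-1}+2+\eta)<\lambda_j(c_j+\eta)\le\lambda_jZ_j .
\]
By~\eqref{eq:partial}, $\partial f/\partial p_l=0$ for $l<j$. For every $l$, the vector $\nabla_{w_l}f$ is a multiple of $w_l$. Therefore $\nabla f(x)\in E_k$.

(iii) Each of these points has $y=0$ and $p_l=-4c_l$ for all $l\ge j(k)$, and it vanishes in the $w$-coordinates used by $v_1,\dots,v_k$. \qed
\end{proof}

\subsection{Complexity estimate}

The proof combines the sparsity argument of~\cite{jaggi,lan} with a resisting oracle~\cite{ny}. For other recent lower bounds on general LMO methods, see~\cite{gl,weibel}.

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $q\ge2$ and $0<\eps\le L_*D^2/16$. If a deterministic feasible method solves every problem in $\mathcal P(L_*,L_1,D)$ to accuracy $\eps$ with at most $N$ LMO calls, then
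\[
N\ge\kappa\left(q^2\ln q+\frac{L_*D^2}\eps\right).
\]
\end{theorem}

\begin{proof}
\textit{The term $L_*D^2/\eps$.} Take the unit simplex in $\R^{2N+2}$ scaled by $D/\sqrt2$, a vertex $x_0$, and the objective $\frac{L_*}2\|x-x^*\|^2$, where $x^*$ is the barycenter. This problem belongs to the class, with $L_0=L_*$. The output has at most $N+1$ nonzero coordinates, so its error is at least $L_*D^2/(8(N+1))$. Hence $N\ge L_*D^2/(16\eps)\ge1$. This proves the theorem for bounded $q$, and it remains to show that $N=\Omega(q^2\ln q)$ for large $q$.

\textit{The term $q^2\ln q$.} Rescaling the variable and the objective does not change $q$ or $\eps/\Delta$, so we may assume $L_1=54$ and $\Delta=1$. Let $J=\lfloor q/756\rfloor$. By Lemmas~\ref{lem:hard} and~\ref{lem:chain}, the problem constructed above has $\operatorname{diam}Q<14J\le D$ and $a(x^*)\le54\sqrt3\le L_*$. For $d=\dim E+T$ and any linear isometry $U:E\to\R^d$, the problem of minimizing $f(U^\top x)$ over $UQ$, started at $0$, therefore belongs to the class. We let its LMO return the minimizing point $Uv_l$ of least index.

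Let $j_0=\lceil\sqrt J\rceil$ and $N_0=m_{j_0}+\dots+m_J\le T$, and suppose that $N\le N_0$. We construct $U$ while the method runs, maintaining the following conditions. After $k$ LMO calls, $U$ has been fixed only on $E_k$, and all answers lie in $\{Uv_0,\dots,Uv_k\}$. Each new column of $U$ is a unit vector orthogonal to all earlier columns and to all LMO queries made so far. The choice of $d$ leaves room for such a vector.

For $x\in\conv\{v_0,\dots,v_k\}$, the value and the gradient of the objective at $Ux$ are $f(x)$ and $U\nabla f(x)$. By Lemma~\ref{lem:chain}(ii), they do not depend on how $U$ is completed. Hence neither does the next LMO query $g$. All remaining columns will be orthogonal to $g$, so $U^\top g\in E_k$. By Lemma~\ref{lem:chain}(iii), $g^\top Uv_l$ is then the same for all $l>k$, and the minimizer of least index is one of $Uv_0,\dots,Uv_{k+1}$. We extend $U$ to $E_{k+1}$ and return this minimizer. When the method stops, we complete $U$ by the same rule. All answers are correct for the resulting problem.

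The output lies in $U\conv\{v_0,\dots,v_{N_0}\}$, and $j(N_0)=j_0$. By Lemma~\ref{lem:chain}(ii), its error is at least $\exp(2J^{1/4})$. For large $q$ this exceeds $q^2=L_*D^2>\eps$, a contradiction. Therefore
\[
N>N_0\ge\frac{J^2}2\sum_{j=j_0}^J\frac1j\ge\frac{J^2}2\ln\frac{\sqrt J}2=\Omega(q^2\ln q),
\]
as required. \qed
\end{proof}

Thus Algorithm~\ref{alg:fw} is optimal up to an absolute constant, even against feasible methods that may use arbitrarily many gradients per LMO call.

\begin{remark}\label{rem:ties}
For the FW method~\eqref{eq:fw}, neither the rotation nor the tie-breaking rule is needed. Give $v_l$ the coordinate $y=l\zeta$ with a small $\zeta>0$. The strict inequalities in Lemma~\ref{lem:chain}(i) persist, and so does (ii), since $y\ge0$ only adds to $\eta$. As $\partial f/\partial y>0$, for $x\in\conv\{v_0,\dots,v_k\}$ the value $\nabla f(x)^\top v_l$ is now strictly increasing in $l>k$. By induction, $x_k\in\conv\{v_0,\dots,v_k\}$. Hence a single problem forces $\Omega(q^2\ln q)$ iterations for every exact LMO and all step sizes, including random ones and those chosen with full knowledge of the problem.
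\end{remark}

\section{Starting Procedure for the $(L_0,L_1)$-FW Algorithm}

Theorem~\ref{th:lower} relies on the method seeing $f$ only inside its current hull. We now drop this restriction and assume that $L_*$ and $D$ are known.

Algorithm~\ref{alg:test} tests whether the sublevel set $\{f\le\ell\}$ comes within distance $t/L_1$ of $Q$. Following the idea of Asgari and Neely~\cite{an}, it couples the LMO answers to an unconstrained point $y$ through their accumulated difference $r$. It switches between these updates and normalized gradient steps, as in Polyak's scheme~\cite{polyak}.

\begin{algorithm}
\caption{$\mathrm{Test}(\ell,t)$}\label{alg:test}
\begin{algorithmic}[1]
\State $\delta\gets t/L_1$, \ $N\gets\lceil15q^2/t^2\rceil$, \ $y\gets x_0$, \ $r\gets0$, \ $i\gets0$, \ $m\gets0$
\While{$i<N$}
\If{$f(y)\le\ell$}
\State $i\gets i+1$, \ $s_i\gets\mathrm{LMO}(r)$, \ $y_i\gets y$
\State $y\gets y_i+r/N$
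\State $r\gets r+s_i-y_i$
\ElsIf{$m<N$ and $\nabla f(y)\ne0$}
\State $m\gets m+1$, \ $y\gets y-\delta\,\nabla f(y)/\|\nabla f(y)\|$
\Else
\State \Return failure
\EndIf
\EndWhile
\State \Return $\bar s=\frac1N\sum_{i=1}^Ns_i$ if $\|r\|\le N\delta$ (success), and failure otherwise
\end{algorithmic}
\end{algorithm}

One test makes at most $N$ LMO calls and $2N+1$ evaluations of $(f,\nabla f)$.

\begin{lemma}\label{lem:test}
Consider a problem in $\mathcal P(L_*,L_1,D)$, and let $t>0$.
\begin{itemize}
\item[(i)] If $\ell\ge f^*+(e^t-1)\Delta$, then $\mathrm{Test}(\ell,t)$ succeeds.
\item[(ii)] If $\mathrm{Test}(\ell,t)$ succeeds, then $f^*\le\ell+t\Delta$.
\item[(iii)] If $\mathrm{Test}(\ell,1)$ succeeds and $\ell\le f^*+10\Delta$, then $f(\bar s)-f^*\le100\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $V=D^2+\|y-x^*\|^2+\|r\|^2/N$, which is initially at most $2D^2$. An LMO step increases $V$ by
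\[
\frac2N\,r^\top(s_i-x^*)+\frac{\|r\|^2}{N^2}+\frac{\|s_i-y\|^2}N\le\frac{2V}N ,
\]
because $r^\top(s_i-x^*)\le0$ and $\|s_i-y\|^2\le2D^2+2\|y-x^*\|^2$.

Now let $f(y)>\ell$. By~\eqref{eq:growth}, $f\le\ell$ on the ball of radius $\delta$ around $x^*$. Hence $\nabla f(y)\ne0$, and for $u=\nabla f(y)/\|\nabla f(y)\|$ convexity gives $u^\top(x^*+\delta u-y)<0$, that is, $u^\top(y-x^*)>\delta$. A gradient step therefore decreases $V$ by at least $\delta^2$. By induction, throughout the run,
\[
V+m\delta^2\le2D^2(1+2/N)^i\le2e^2D^2<15D^2\le N\delta^2 .
\]
Thus $m<N$ and $\|r\|\le N\delta$ at all times, and the test succeeds.

(ii) The point $\bar y=\frac1N\sum_iy_i$ satisfies $f(\bar y)\le\ell$ and $\|\bar s-\bar y\|=\|r\|/N\le\delta$. Since $\bar s\in Q$, optimality of $x^*$ gives
\[
\nabla f(x^*)^\top(\bar y-x^*)\ge\nabla f(x^*)^\top(\bar y-\bar s)\ge-t\Delta .
\]
The function $\varphi(x)=f(x)-f^*-\nabla f(x^*)^\top(x-x^*)$ is nonnegative on $\R^d$, so
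\begin{equation}\label{eq:phi}
0\le\varphi(\bar y)\le\ell-f^*+t\Delta .
\end{equation}

(iii) By~\eqref{eq:phi}, $\varphi(\bar y)\le11\Delta$. We claim that
\[
L_1\|\nabla\varphi(\bar y)\|\le11L_*+(e-2)\,a(\bar y).
\]
This is trivial if $\nabla\varphi(\bar y)=0$. Otherwise it follows from $\varphi\ge0$ and~\eqref{eq:upper}, applied to the step of length $1/L_1$ from $\bar y$ along $-\nabla\varphi(\bar y)$. Since $a(\bar y)\le L_*+L_1\|\nabla\varphi(\bar y)\|$, we obtain $a(\bar y)\le12L_*/(3-e)\le43L_*$. Now~\eqref{eq:growth} gives $f(\bar s)-f^*\le10\Delta+43(e-1)\Delta\le100\Delta$. \qed
\end{proof}

Algorithm~\ref{alg:start} locates $f^*$ by shrinking an interval $[b-W,b]$. It may run a number of tests of order $q$, but a wide interval needs only a coarse, and hence cheap, test.

\begin{algorithm}
\caption{$(L_0,L_1)$-FW with a starting procedure}\label{alg:start}
\begin{algorithmic}[1]
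\State \textbf{Input:} $x_0\in Q$, $L_0$, $L_1$, $L_*$, $D$
\State $b\gets f(x_0)$, \ $W\gets e^q\Delta$
\While{$W>8\Delta$}
\If{$\mathrm{Test}\bigl(b-W/2,\ \ln(1+W/(4\Delta))\bigr)$ succeeds}
\State $b\gets b-W/4$
\EndIf
\State $W\gets3W/4$
\EndWhile
\State $\bar s\gets\mathrm{Test}(b+2\Delta,1)$
\State run Algorithm~\ref{alg:fw} from $\bar s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:start}
For every problem in $\mathcal P(L_*,L_1,D)$ with $q\ge1$ and every $\eps>0$, Algorithm~\ref{alg:start} finds a point $x\in Q$ with $f(x)-f^*\le\eps$ after
\[
O\left(q^2+\frac{L_*D^2}\eps\right)
\]
LMO calls and evaluations of $(f,\nabla f)$.
\end{theorem}

\begin{proof}
We first check that $b-W\le f^*\le b$ at the start of each round. Initially this follows from~\eqref{eq:growth}. Each round uses a value $t$ with $t\Delta\le(e^t-1)\Delta=W/4$.

\textit{Case 1:} the test succeeds. By Lemma~\ref{lem:test}(ii), $f^*\le b-W/4$, which is the new upper end. The lower end does not change.

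\textit{Case 2:} the test fails. By Lemma~\ref{lem:test}(i), $f^*>b-3W/4$, which is the new lower end. The upper end does not change.

After the loop, $f^*+2\Delta\le b+2\Delta\le f^*+10\Delta$. By parts (i) and (iii) of Lemma~\ref{lem:test}, the last test succeeds and $f(\bar s)-f^*\le100\Delta$. Theorem~\ref{th:upper} then applies with $k_0\le\lceil17q^2\rceil$.

It remains to count the cost of the tests. Number the rounds $j=0,1,\dots$ starting from the last one. In round $j$ we have $W>8(4/3)^j\Delta$, so there are at most $4q$ rounds, and $t>\ln2+j\ln(4/3)\ge(j+2)/4$. The values of $N$ in all tests therefore sum to at most
\[
\lceil15q^2\rceil+4q+240q^2\sum_{j\ge0}\frac1{(j+2)^2}=O(q^2).
\]
Adding the iterations of Algorithm~\ref{alg:fw} completes the proof. \qed
\end{proof}

By Theorem~\ref{th:lower}, the burn-in of every deterministic feasible method is larger than that of Algorithm~\ref{alg:start} by a factor $\Omega(\ln q)$. For $q\ge4$ and $\eps\le\Delta$, the estimate becomes $O(L_*D^2/\eps)$. This is optimal among all methods whose output is a convex combination of $x_0$ and LMO answers, since the first part of the proof of Theorem~\ref{th:lower} uses nothing else. An overestimate of $L_*$ costs little. If the algorithm is given $\widehat L\ge L_*$, the tests still cost $O(q^2)$, and Theorem~\ref{th:upper} holds from $\bar s$ with the true $L_*$ and $k_0\le\lceil11q^2\ln\ln(100\widehat L/L_*)\rceil$.

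\section{Conclusion}

Under $(L_0,L_1)$-smoothness, the step size decides whether the burn-in of the Frank--Wolfe method is polynomial or exponential in $q=L_1D$. It is exponential for every predetermined schedule with the classical guarantee. The step size of Vyguzov and Stonyakin has worst-case complexity $\Theta(q^2\ln q+L_*D^2/\eps)$, which no step-size rule and no deterministic feasible method improves. Evaluating the objective outside the feasible set reduces the first term to $q^2$.

We have not optimized the absolute constants, and those of the lower bounds are large. Three questions remain open. Does Theorem~\ref{th:lower} extend to randomized feasible methods other than those covered by Remark~\ref{rem:ties}? Can the burn-in $O(q^2)$ be achieved without any bound on $L_*$? And how long is the burn-in of the decreasing step size when the dimension is fixed, rather than of order $q$ as in~\eqref{eq:logistic}?

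\begin{thebibliography}{99}

\bibitem{abernethy}
Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. In: COLT (2014)

\bibitem{an}
Asgari, K., Neely, M.J.: Projection-free non-smooth convex programming. arXiv:2208.05127

\bibitem{braun}
Braun, G., Carderera, A., Combettes, C.W., Hassani, H., Karbasi, A., Mokhtari, A., Pokutta, S.: Conditional gradient methods. arXiv:2211.14103

\bibitem{cbp}
Carderera, A., Besan\c{c}on, M., Pokutta, S.: Scalable Frank--Wolfe on generalized self-concordant functions via simple steps. arXiv:2105.13913

\bibitem{fw}
Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Research Logistics Quarterly \textbf{3}, 95--110 (1956)

\bibitem{gorbunov}
Gorbunov, E., Tupitsa, N., Choudhury, S., Aliev, A., Richt\'arik, P., Horv\'ath, S., Tak\'a\v{c}, M.: Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. arXiv:2409.14989

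\bibitem{gl}
Grimmer, B., Liu, N.: Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608

\bibitem{jaggi}
Jaggi, M.: Revisiting Frank--Wolfe: projection-free sparse convex optimization. In: ICML (2013)

\bibitem{lan}
Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550

\bibitem{lp}
Levitin, E.S., Polyak, B.T.: Constrained minimization methods. USSR Computational Mathematics and Mathematical Physics \textbf{6}(5), 1--50 (1966)

\bibitem{ny}
Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{polyak}
Polyak, B.T.: A general method of solving extremum problems. Soviet Mathematics Doklady \textbf{8}, 593--597 (1967)

\bibitem{everest}
Rudomanov, M., Fomin, I., Gasnikov, A.V., Stonyakin, F.S.: Descending Everest, Part I: oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461

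\bibitem{moles}
Thekumparampil, K.K., Jain, P., Netrapalli, P., Oh, S.: Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. arXiv:2010.01848

\bibitem{vankov}
Vankov, D., Rodomanov, A., Nedich, A., Sankar, L., Stich, S.U.: Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800

\bibitem{vs}
Vyguzov, A.A., Stonyakin, F.S.: Frank--Wolfe algorithms for $(L_0,L_1)$-smooth functions. arXiv:2510.16468

\bibitem{weibel}
Weibel, J., Gaillard, P., Koolen, W., Taylor, A.: An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845

\bibitem{wkp}
Wirth, E., Kerdreux, T., Pokutta, S.: Acceleration of Frank--Wolfe algorithms with open-loop step-sizes. arXiv:2205.12838

\bibitem{wpp}
Wirth, E., Pe\~na, J., Pokutta, S.: Adaptive open-loop step-sizes for accelerated convergence rates of the Frank--Wolfe algorithm. arXiv:2505.09886

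\bibitem{zhang}
Zhang, J., He, T., Sra, S., Jadbabaie, A.: Why gradient clipping accelerates training: a theoretical justification for adaptivity. In: ICLR (2020)

\bibitem{zhao}
Zhao, R.: On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex H\"older smooth functions. arXiv:2609.34101

\end{thebibliography}

\end{document}
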